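# Near-Optimal Random Controls for Learning Controlled SDEs from Density Flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many controls are needed to learn a uniformly elliptic controlled stochastic differential equation from its time marginals. Existing uniform rates deteriorate with the number of parameters of the control family. Suppose that the drift and diffusion are bounded, with $q$ bounded derivatives in a $d$-dimensional control value and four in the state, and that the initial density is regular. We construct a single law on controls with the following property. For every $\gamma<q/d$ and each true model, with high probability over $K$ independent controls, every model with a polynomially small Fokker–Planck residual predicts the flows of a whole Lipschitz ball of controls within $K^{-\gamma}$. The coefficients need not be identifiable. The training controls are discontinuous. If the coefficients have $q$ derivatives jointly in time and control and $2q+4$ in the state, these controls can be taken with bounded mean total variation. No method using such controls beats $K^{-q/d}$, even if it is adaptive and observes the coefficients along each control.

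**Keywords.** Controlled stochastic differential equation, experiment design, Fokker–Planck equation, minimax rates.

**Mathematics Subject Classification.** 93B30, 62K05, 60H10, 68Q32.

## 1 Introduction

A model of a controlled system should predict the response to inputs that were never tried. We ask how many inputs must be tried for the stochastic differential equation (SDE)
$$dX(t)=b(t,X(t),u(t))\,dt+\sigma(t,X(t),u(t))\,dW(t),\qquad X(0)\sim p_0,\tag{1}$$
with state in $\mathbb R^n$ and control values in $[0,1]^d$, when only the time marginals of $X$ are used.

Brogat-Motte, Bonalli and Rudi [1] estimate the density flows under $K$ sampled controls, then fit coefficients through the Fokker–Planck equation. For coefficients of Sobolev order $\nu$ and a family of controls with $m$ parameters, their uniform error bound is, up to logarithms,
$$K^{-\frac{\nu-2}{m\vee(n+1)}+\frac12}\tag{2}$$
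[1, Corollary 4.2]. They compare it with noiseless regression in $m$ variables. The bound becomes void as $m$ grows.

The coefficients, however, depend only on the current value $u(t)$. If they had $q$ derivatives in that value and could be read off along each control, then $K$ constant controls and interpolation would give the error $K^{-q/d}$. The obstacle is that density flows do not determine the coefficients. Accordingly, [1, Example 3] replaces $m$ by $d$ under an identifiability assumption. We show that a suitable sampling law makes this assumption unnecessary.

**Contributions.** We work with bounded, uniformly elliptic coefficients under the regularity assumptions of Section 3.1.

1. We construct a sampling law that achieves every exponent below $q/d$, uniformly over an infinite-dimensional Lipschitz ball of controls (Theorem 4.1). Both the drift and the diffusion may depend on the control. For coefficients Lipschitz in time, polynomially many sample paths suffice (Corollary 4.2).
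2. We show that $q/d$ cannot be exceeded with controls of bounded mean total variation (Theorem 4.3). For our smoother coefficient class the law has this property, so $q/d$ is the minimax exponent among such designs.
3. We show that the choice of law matters. Some $m$-parameter families allow no exponent above $q/m$. Step controls with boundedly many jumps on average allow none above $(q+1)/(d+1)$, already for Gaussian $p_0$ (Proposition 4.4).

For the Sobolev coefficients of [1], our law replaces the exponent in (2) by any number below $(\nu-\frac{n+d+11}{2})/d$. The uniformly smooth controls of [1] can never exceed $\nu/d$ (Corollary 4.5).

### 1.1 Related work

**Controlled SDE estimation.** The closest work is [1], which extends the uncontrolled method of [2]. Its revised version leaves infinite-dimensional control families and experiment design untreated. The active method of [3] also has rates that depend on $m$. The bounds of [4] concern control-affine systems.

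**Identifiability and input design.** Recent results identify coefficients from marginals through rank conditions on the density and its derivatives [5, 6]. We use the same pointwise linear structure, without a rank condition. Universal inputs and finite sets of distinguishing experiments are known for analytic finite-dimensional systems [7, 8], and [9] shows that constant inputs do not suffice for bilinear systems. These results give no rates under finite smoothness.

**Operator learning.** General operators of finite smoothness on infinite-dimensional input sets cannot be learned at an algebraic rate [10, 11]. Our rate uses the factorization of the flow over time intervals.

**Techniques.** Matching iterated integrals by finitely many paths is the idea of cubature on Wiener space [12]. Our expansion borrows from sparse grids [13] and from the dyadic telescoping in the sewing lemma [14]. Bump constructions for lower bounds are classical [15]. The new ingredients are the sampling law and the argument that turns a residual that is small for most random controls into one that is small for all Lipschitz controls.

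### 1.2 Paper organisation

Section 2 states the problem, Section 3 defines the method, and Section 4 gives the guarantees. Section 5 concludes, and Section 6 contains the proofs.

### 1.3 Paper notations

We write $V=[0,1]^d$ and use the maximum norm on $\mathbb R^d$. The norm of the Sobolev Hilbert space $W^k(\mathbb R^n)$ is $\|\cdot\|_k$, and $\|\cdot\|=\|\cdot\|_0$. Dyadic subintervals of $[0,1)$ are written $I=[t_I,t_I+h_I)$, with left and right halves $I^-$ and $I^+$. We set $\ell(h)=3+\log_2(1/h)$ and $\ell_I=\ell(h_I)$. We fix a nonnegative $\psi\in C_c^\infty((0,1))$ with $\psi(1/2)>0$. Constants $c,C>0$ may depend on the dimensions, the assumptions and the target exponent, but not on $K$ or on the model.

## 2 Problem setting

**Density flows.** The horizon is $1$ and $p_0$ is known. A control is a Borel map $u:[0,1]\to V$. A model is a pair $(b,a)$ with $a=\sigma\sigma^\top$. The density $p(u,t)$ of $X(t)$ solves $\partial_tp=A(t,u(t))p$, where
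$$A(t,v)f=\tfrac12\sum_{i,j}\partial_i\partial_j\big(a_{ij}(t,\cdot,v)f\big)-\sum_i\partial_i\big(b_i(t,\cdot,v)f\big).$$
For a second model $(\hat b,\hat a)$ we write $\hat A$, $\hat p$ and $E=\hat A-A$.

**Learning problem.** Fix $\Lambda\ge1$ and let $\mathcal H$ be the set of all $\Lambda$-Lipschitz controls. The error of a prediction $\hat p$ is
$$\operatorname{Err}(\hat p)=\sup_{u\in\mathcal H}\ \sup_{t\in[0,1]}\|\hat p(u,t)-p(u,t)\|.$$

**Experiment design.** The training controls $u_1,\dots,u_K$ are independent draws from a law that we may choose. They need not belong to $\mathcal H$. Covering all control values at all times is not enough, as the next example shows.

**Example 1 (An error hidden by the history of the control).** Let $p_0=\mathcal N(0,I_n)$, $a=I_n$ and $b=\beta(t,v)e_1$, where $\beta=0$ for $t\ge1/2$. For $t\ge1/2$,
$$p(u,t)=\mathcal N\big(\mu(u)e_1,(1+t)I_n\big),\qquad \mu(u)=\int_0^1\beta(s,u(s))\,ds.$$
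Let $\alpha=c_0\psi(2t-1)\psi(x_1)$ with $c_0>0$ small. Define a second model by adding $\alpha$ to $a_{11}$ and $\frac12\big(\partial_1\alpha-\frac{x_1\alpha}{1+t}\big)$ to $b_1$. Then
$$Ep=\tfrac12\partial_1\Big(\alpha\big(\partial_1p+\tfrac{x_1}{1+t}p\big)\Big)=\frac{\mu(u)}{2(1+t)}\,\partial_1(\alpha p).\tag{3}$$
The two flows agree exactly when $\mu(u)=0$. If $\int\beta(s,v)\,ds=0$ for all $v$, they agree under every constant control.

## 3 Proposed method

### 3.1 Fokker–Planck matching

Fix an integer $q\ge1$ and $\Gamma\ge2$. The class $\mathcal F$ consists of the models satisfying (A1) and one fixed case of (A2).

**(A1) Ellipticity.** $a\succeq\Gamma^{-1}I_n$.

**(A2) Regularity.** The entries of $(b,a)$ and the following derivatives, mixed ones included, are continuous in the differentiated variables and bounded by $\Gamma$.

- *Case I.* Order at most $q$ in $v$ and at most $4$ in $x$. The dependence on $t$ is only Borel. We set $r=1$.
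- *Case II.* Order at most $q$ in $(t,v)$ and at most $2q+4$ in $x$. We set $r=q+1$.

**(A3) Initial density.** $p_0\in W^{2r+1}$ and $\int|x|\,p_0(x)\,dx<\infty$.

Let $\mathcal F_{\rm Lip}\subset\mathcal F$ contain the models whose $x$-derivatives of orders $0,1,2$ are $\Gamma$-Lipschitz in $t$. In Case II, $\mathcal F_{\rm Lip}=\mathcal F$.

The matching loss of [1], without discretization in $(t,x)$, is
$$\operatorname{FP}_K(\hat b,\hat a)^2=\frac1K\sum_{k=1}^K\int_0^1\big\|\partial_tp(u_k,t)-\hat A(t,u_k(t))p(u_k,t)\big\|^2dt.$$
Suppose that each flow is replaced by an estimate with error at most $\varepsilon$ in $L^2_tW^2$, and with time-derivative error at most $\varepsilon$ in $L^2_tL^2$. The loss then changes by at most $C\varepsilon$, uniformly on $\mathcal F$. The true model has zero loss, so any $\varepsilon$-minimizer of the estimated loss has $\operatorname{FP}_K\le C\varepsilon$.

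### 3.2 Sampling law

**Patterns.** In Case I, the patterns are finitely many constants $\phi_i\in V$ such that no nonzero polynomial of degree less than $q$ vanishes at all of them.

In Case II, for $\phi:[0,1]\to\mathbb R^d$ and $z\in[0,1]$, let $\Phi(\phi,z)$ be the finite vector with entries
$$\mathsf m_0(z,\phi(z))\int_{z>s_1>\dots>s_k>0}\ \prod_{i=1}^k\mathsf m_i(s_i,\phi(s_i))\,ds,$$
where $0\le k\le q$ and the $\mathsf m_i$ are monomials of degree less than $q$. The patterns are the functions given by the next lemma.

**Lemma 3.1.** *There are finitely many step functions $\phi_i:[0,1]\to V$ and points $z_i\in(0,1)$, with $\phi_i$ constant near $z_i$, such that for all continuous $\phi$ and all $z$,*
$$\Phi(\phi,z)\in\operatorname{span}_i\Phi(\phi_i,z_i),\qquad\Phi(\phi,1)\in\operatorname{span}_i\Phi(\phi_i,1).$$

**Probes.** Put $H_I=h_I^{1/q}$ in Case I and $H_I=h_I$ in Case II. Let
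$$V_I=\{v\in H_I\mathbb Z^d:\ v+H_IV\subset V\}.$$
Every point of $V$ is within $2H_I$ of $V_I$. A *probe* is a triple $(I,v,i)$ with *base* $v\in V_I$. It defines the control $s\mapsto v+H_I\phi_i((s-t_I)/h_I)$ on $I$.

**The law $\pi$.** A random control $\omega$ is built in two steps.

1. *Carrier.* Let $\Lambda_0=20\Lambda$, and take the following variables independent. The variable $Y_0$ is uniform on $[-\Lambda_0,\Lambda_0]^d$. For each dyadic $I$, with probability $\Lambda_0^{-1}\ell_I^{-4}$ the variable $\xi_I$ is uniform on $[-\Lambda_0\ell_I^2,\Lambda_0\ell_I^2]^d$, and otherwise it is zero. Set
$$Y(s)=Y_0+\int_0^s\sum_I\xi_I\mathbf 1_I,$$
and let $\bar Y$ be the coordinatewise projection of $Y$ onto $V$.
2. *Overlay.* Given $Y$, mark each dyadic $I$ with probability $\ell_I^{-4}$. Also assign to $I$ a uniform probe among those whose base is within $200\Lambda\ell_I^2H_I$ of $\bar Y(t_I)$. These choices are independent. On each maximal marked interval, $\omega$ equals the assigned probe, and we say that it *plays* this probe. Elsewhere $\omega=\bar Y$.

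We write $\omega$ both for an outcome of all these variables and for the control it defines. The law $\pi$ depends only on $d$, $q$, $\Lambda$ and the case.

**Lemma 3.2.** *The carrier is almost surely absolutely continuous. In Case II, the total variation of $\omega$ has finite mean.*

## 4 Learning guarantees

Assumptions (A1)–(A3) are in force unless stated otherwise.

### 4.1 Uniform learning rates

**Theorem 4.1.** *In either case, let $\gamma<q/d$. There is $C$ such that, for every $K\ge C$ and every $(b,a)\in\mathcal F$, the following holds with probability at least $1-1/K$ over independent $u_1,\dots,u_K\sim\pi$.*

*(a) Every $(\hat b,\hat a)\in\mathcal F$ with $\operatorname{FP}_K(\hat b,\hat a)\le K^{-C}$ satisfies $\operatorname{Err}(\hat p)\le K^{-\gamma}$.*

*(b) If both models lie in $\mathcal F_{\rm Lip}$, the same conclusion holds whenever $\max_k\sup_t\|\hat p(u_k,t)-p(u_k,t)\|\le K^{-C}$.*

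*Sketch of the proof.* At a fixed time, state and control value, the residual is a linear form in the density and its first two derivatives. It is therefore small outside a set of controls of measure about $(\log K)/K$.

We expand the residual under a Lipschitz control into products of corrections on dyadic intervals. A correction at resolution $H$ can be reproduced by a set of random controls of measure about $H^d$. If $H^d\gg1/K$, most of these controls avoid the exceptional set, and the correction is negligible. This holds at every time position at once, with no union bound over positions. The remaining corrections have total size about $K^{-q/d}$. ∎

**Corollary 4.2 (Finite data).** *Let $\gamma<q/d$ and $(b,a)\in\mathcal F_{\rm Lip}$. For large $K$, there is an estimator with $\operatorname{Err}\le K^{-\gamma}$ with probability at least $1-2/K$. It uses at most $K^C$ paths per control, observed at no more than $K^C$ times, and only their empirical marginals.*

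**Remark 1 (Scope).** The exceptional event in Theorem 4.1 depends on the true model, but not on the candidate or the test control. The constants depend on $n$. The rate counts controls, and the number of paths is not optimized. The training controls do not satisfy the smoothness assumption of [1], and in Case I we claim no bound on their variation.

### 4.2 Lower bounds

An *oracle method* chooses $K$ controls, possibly adaptively and at random. After choosing $u_k$, it is told $(b,a)(t,x,u_k(t))$ for all $(t,x)$, which determines the whole path law. It then outputs any prediction $\hat p$.

**Theorem 4.3.** *(a) In Case I, let the true model be $(0,I_n)$. For any $K$ controls, some model in $\mathcal F$ has $\operatorname{FP}_K=0$ and $\operatorname{Err}\ge cK^{-q/d}$.*

*(b) In either case, consider an oracle method with $\mathbb E\sum_k\operatorname{TV}(u_k)\le C_0K$ under every model. For some model in $\mathcal F$, it has $\operatorname{Err}\ge cK^{-q/d}$ with probability at least $1/4$, where $c$ depends on $C_0$.*

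Part (a) shows that, in Case I, no design improves the exponent of a guarantee covering every fitting model. In Case II, part (b), Lemma 3.2 and Theorem 4.1 identify $q/d$ as the minimax exponent over designs of bounded mean variation. Neither adaptivity nor knowledge of the path laws improves it.

**Proposition 4.4 (Simpler laws are slower).** *In either case, draw $K$ independent controls from one of the laws below. For every estimator based on the exact flows, some model in $\mathcal F$ gives the stated error with probability at least $1/4$.*

*(a) Let $u_\vartheta=\sum_{i=1}^m\vartheta_ig_i\,e_1$, with $\vartheta$ uniform on $[0,1]^m$ and smooth $g_i\ge1/(2m)$ summing to $1$. The error is at least $c_mK^{-q/m}$, already on a constant control of the family.*

*(b) Let $p_0=\mathcal N(0,I_n)$, and take any law on step controls with finite mean number of jumps. Then $\operatorname{Err}\ge cK^{-(q+1)/(d+1)}$, where $c$ depends on that mean.*

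The exponent in (b) is below $q/d$ whenever $q>d$. Random step controls are used in [1, Section 5.2.1].

### 4.3 Application to Sobolev spaces

**Corollary 4.5.** *Let $\nu>(n+d+11)/2$ be an integer, and let $p_0\in W^3$ have a finite first moment. Consider the models satisfying (A1) with $(b,a-I_n)$ in a fixed centred ball of $W^\nu([0,1]\times\mathbb R^n\times\mathbb R^d)$. With a Case I law, Theorem 4.1 and Corollary 4.2 hold on this class for every*
$$\gamma<\frac{\nu-(n+d+11)/2}{d}.$$
*Theorem 4.3(b) holds on this class with the bound $cK^{-\nu/d}$.*

*Proof.* Let $q$ be the largest integer with $q+4<\nu-(n+d+1)/2$. Then $q\ge\nu-(n+d+11)/2$, and Sobolev embedding places the class in $\mathcal F_{\rm Lip}$ for Case I and a suitable $\Gamma$. The models in the proof of Theorem 4.3(b), built with $q=\nu$, have a fixed compact support and arbitrarily small $C^\nu$ norm. They therefore lie in the ball. ∎

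## 5 Conclusion

With a suitable sampling law, the exponent in the number of controls is set by the dimension of the control value. Non-identifiability costs at most a factor $K^{o(1)}$ in the error. We do not know whether this factor can be removed, whether controls of bounded variation suffice in Case I, or whether uniformly smooth training controls can reach the exponent $q/d$.

## 6 Proofs

### 6.1 Notations and organization of the proofs

Fix two models in $\mathcal F$. Let $U^\omega(t,s)$ be the propagator of the true model under a control $\omega$. Define the residual and a family of norms by
$$R(\omega,s)=E(s,\omega(s))\,p(\omega,s),\qquad[f]_g=\|f\|+g^r\|f\|_{2r}.$$
The difference $e=\hat p-p$ satisfies
$$\partial_te=\hat Ae+R,\qquad e(0)=0.\tag{4}$$

Sections 6.2 and 6.3 give local estimates. Sections 6.4–6.6 expand the residual and bound the probability and size of each term. Section 6.7 proves the upper bounds, and Section 6.8 the lower bounds.

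### 6.2 Preliminary results

**Lemma 6.1.** *Let $\tau=t-s>0$, and let $T$ be one of the following operators:*

- *(i) $U^\omega(t,s)$;*
- *(ii) $(U^\omega-U^{\omega'})(t,s)\big/\sup_{[s,t)}|\omega-\omega'|$;*
- *(iii) a derivative of order $1,\dots,q$ of $U^y(t,s)$ with respect to the constant control $y$.*

*Then $\|Tf\|_{k'}\le C\tau^{(k-k')/2}\|f\|_k$ for integers $0\le k\le k'\le2r+1$. For (ii) and (iii), also $\|Tf\|\le C\tau\|f\|_2$.*

*Proof.* For $0\le k\le2r+1$, the operator $A$ and its derivatives from (A2) are bounded from $W^{k+1}$ to $W^{k-1}$. Integration by parts and (A1) give $\langle Af,f\rangle_k\le-c\|f\|_{k+1}^2+C\|f\|_k^2$. By the variational theory of parabolic equations [16, Chapter 3], the solution of $f'=Af+F$ satisfies
$$\sup\|f\|_k^2+\int\|f\|_{k+1}^2\le C\Big(\|f(s)\|_k^2+\int\|F\|_{k-1}^2\Big).$$
In each case, $Tf$ is a component of the solution $\mathbf f$ of a triangular system. The diagonal entries are operators $A$, and the other entries are bounded from $W^{k+1}$ to $W^{k-1}$. Applying the estimate row by row gives it for $\mathbf f$ with no forcing term.

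Hence $\|\mathbf f\|_{k+1}\le C\tau^{-1/2}\|\mathbf f(s)\|_k$ at some time in $[s,s+\tau/(2r+2)]$. Restarting there and iterating proves the first claim. For (ii) and (iii), the component starts at zero and has time derivative bounded in $L^2$ by $C\|f\|_2$. ∎

The lemma and interpolation give
$$[Tf]_{g+\tau}\le C[f]_g,\qquad\|f\|_2\le Cg^{-1}[f]_g,\qquad\|p(\omega,t)\|_3\le C.\tag{5}$$
Testing (4) against a fixed $\varphi\in C_c^\infty(\mathbb R^n)$, and using Duhamel's formula, gives
$$c_\varphi\Big|\int_0^1\!\!\int\varphi\,R(u,t)\,dx\,dt\Big|\ \le\ \sup_t\|e(u,t)\|\ \le\ C\int_0^1\|R(u,t)\|\,dt.\tag{6}$$
The right inequality is a form of the matching inequality of [1, 2].

*Proof of Lemma 3.1.* Suppose that a linear form vanishes on $\Phi(\phi,z)$ for all $V$-valued step functions $\phi$ and all $z\in(0,1)$ that are not jump times. For a fixed partition and fixed $z$, its value is a polynomial in the values of $\phi$. It therefore vanishes for all $\mathbb R^d$-valued step functions. By approximation, it vanishes for all continuous $\phi$ and all $z$. Thus the latter vectors lie in the span of the former, from which we extract a finite basis. Repeat with $z=1$ and take the union, giving the added patterns arbitrary admissible $z_i$. ∎

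*Proof of Lemma 3.2.* The function $\Xi=\sum_I|\xi_I|\mathbf 1_I$ satisfies $\mathbb E\,\Xi(s)\le\sum_{\ell\ge3}\ell^{-2}\le1/2$. This gives the first claim and bounds the mean variation of $\bar Y$. In Case II, a maximal marked interval adds at most $C\ell_I^2h_I+C\int_I\Xi$ to the variation. These intervals are disjoint, so the expected total is at most $C\sum_I\ell_I^{-2}h_I+C<\infty$. ∎

### 6.3 Local approximation by probes

Fix $u\in\mathcal H$ and $t\in[0,1)$. A dyadic interval is *past* if it lies in $[0,t)$, *current* if it contains $t$, and *future* otherwise. The *reading time* of a probe $(I,v,i)$ on a current interval is $t$ in Case I and $t_I+h_Iz_i$ in Case II.

For each $I$, choose $v_I\in V_I$ within $2H_I$ of $u(t_I)$. Write $\omega_i$ for the probes on $I$ with this base, $s_i$ for their reading times, and $h=h_I$. Given weights $w_i$, define:

| $I$ | $P_I$ | $Q_I$ |
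|---|---|---|
| past | $U^u(t_I+h,t_I)$ | $\sum_iw_iU^{\omega_i}(t_I+h,t_I)$ |
| current | $E(t,u(t))U^u(t,t_I)$ | $\sum_iw_iE(s_i,\omega_i(s_i))U^{\omega_i}(s_i,t_I)$ |
| future | $\mathrm{Id}$ | $\mathrm{Id}$ |

Then $P_I=P_{I^+}P_{I^-}$ and $P_{[0,1)}p_0=R(u,t)$.

**Lemma 6.2.** *There are weights with $\sum w_i=1$ and $\sum|w_i|\le C$ for which the following holds. Let $g>0$, and put $\theta=H_I$ in Case I and $\theta=h/(g+h)$ in Case II. If $I$ is past, then*
$$[P_If]_{g+h}+[Q_If]_{g+h}\le C[f]_g,\qquad[(P_I-Q_I)f]_h\le C\min\Big\{h,\frac{h\,\theta^q}{g+h}\Big\}[f]_g.\tag{7}$$
*If $I$ is current, then*
$$\|P_If\|+\|Q_If\|\le\frac{C[f]_g}{g+t-t_I},\qquad\|(P_I-Q_I)f\|\le\frac{C\theta^q[f]_g}{g+t-t_I}.\tag{8}$$

*Proof.* For bounded weights, the first inequalities of (7) and (8) follow from (5). In Case II we use $s_i-t_I\ge ch$. Put $\phi(z)=(u(t_I+hz)-v_I)/H_I$, so that $|\phi|\le\Lambda+2$.

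*Case I.* Choose bounded weights such that $\sum w_i\mathsf m(\phi_i)=\mathsf m(\phi(0))$ for all polynomials $\mathsf m$ of degree less than $q$. First replace $u$ by the constant $u(t_I)$, which is within $\Lambda h$ of it. Then expand all constant-control propagators about $v_I$. The Taylor polynomials cancel, and the remainders carry the factor $H_I^q=h$.

For past $I$, this writes $P_I-Q_I=hT$, where $T$ is a mixture, of bounded total mass, of operators of types (ii) and (iii). Lemma 6.1 gives
$$[Tf]_h\le C\min\{\|f\|,h\|f\|_2\}\le\frac{Ch}{g+h}[f]_g,$$
which proves (7). The same expansion of $y\mapsto E(t,y)U^y(t,t_I)$, with Leibniz's rule and (5), proves (8).

*Case II.* Write $A_z=A(t_I+hz,v_I+h\phi(z))$ and $f_z=U^u(t_I+hz,t_I)f$, so that $f_z=f+h\int_0^zA_sf_s\,ds$. Iterate this identity, keeping the terms with at most $q$ factors $A$. The remainder has $L^2$ norm at most $Ch^{q+1}\|f\|_{2r}$. Replacing each factor by its Taylor polynomial of degree $q-1$ at $(t_I,v_I)$ makes an error of the same order. What remains is a linear function of $\Phi(\phi,z)$, whose coefficients do not depend on $(\phi,z)$.

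For $E(t_I+hz,v_I+h\phi(z))f_z$, keep at most $q-1$ factors $A$ and expand $E$ as well. The result is again linear in $\Phi(\phi,z)$, up to $Ch^q\|f\|_{2r}$. Both expansions also hold for the probes, with the same coefficients.

Choose the weights by Lemma 3.1, linearly in $\Phi$. They are bounded, and they sum to $1$ because $\Phi$ has a constant entry. The linear terms cancel, so
$$[(P_I-Q_I)f]_h\le Ch^{q+1}\|f\|_{2r}\ \text{ for past }I,\qquad\|(P_I-Q_I)f\|\le Ch^q\|f\|_{2r}\ \text{ for current }I.$$
This gives the bounds involving $\theta$ when $g\ge h$. When $g<h$, we have $\theta>1/2$ and they follow from the first inequalities. Finally, the bound $Ch[f]_g$ in (7) follows from (5) for type (ii), since $|\omega_i-u|\le Ch$ on $I$. ∎

### 6.4 Dyadic expansion

Choose $L$ with $2^{1-L}<K^{-q}$, and redefine $Q_I=P_I$ when $h_I=2^{-L}$. For longer intervals put
$$\Delta_I=Q_{I^+}Q_{I^-}-Q_I=(Q_{I^+}-P_{I^+})Q_{I^-}+P_{I^+}(Q_{I^-}-P_{I^-})+(P_I-Q_I).$$
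Applying Lemma 6.2 to the three terms shows that $\Delta_I$ obeys the same bounds as $P_I-Q_I$.

A *configuration* $\mathcal T=\{I_1<\dots<I_j\}$ is a possibly empty set of disjoint past or current dyadic intervals longer than $2^{-L}$. Its *flanks* are the maximal dyadic intervals disjoint from all its members. If $j\ge1$, the sibling of each flank contains a member. Hence there are at most $j$ flanks of each length, and none is shorter than the shortest member.

Let $Z_{\mathcal T}$ be obtained by applying to $p_0$, in time order, $\Delta_I$ for each member and $Q_S$ for each flank. Induction on
$$P_I=Q_I+\Delta_I+(P_{I^+}P_{I^-}-Q_{I^+}Q_{I^-})$$
gives the finite expansion
$$R(u,t)=\sum_{\mathcal T}Z_{\mathcal T}.\tag{9}$$

Write $t_i,h_i,H_i,\ell_i$ for the parameters of $I_i$. Put $t_0=-1$, $h_0=1$ and
$$G_i=t_i+h_i-t_{i-1},\qquad\theta_i=\begin{cases}H_i&\text{in Case I},\\h_i/G_i&\text{in Case II}.\end{cases}$$
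Note that $\max(h_{i-1},h_i)\le G_i\le2$. Since $\ell_i\ge3$, factors $C^j$ can be absorbed into $\prod_i\ell_i^C$.

### 6.5 Probability of reproducing a configuration

A *prescription* $\mathcal J$ is a set of disjoint intervals $J$, each a member of $\mathcal T$, half of a member, or a flank, together with a probe of base $v_J$ on each. The outcome $\omega^{\mathcal J}$ is obtained from $\omega$ by marking these intervals, assigning them these probes, and unmarking the members that have a half in $\mathcal J$.

**Lemma 6.3.** *For each $\mathcal T$ there is an event $\Omega_{\mathcal T}$ of positive probability on which $|\omega-u|\le C\ell_S^2H_S$ throughout every flank $S$, and $\omega^{\mathcal J}$ plays all probes of every prescription $\mathcal J$. For every event $\mathcal E$,*
$$\pi(\omega^{\mathcal J}\in\mathcal E\mid\Omega_{\mathcal T})\le\pi(\mathcal E)\prod_{i=1}^j\theta_i^{-d}\ell_i^C\prod_{J\in\mathcal J}\ell_J^C.\tag{10}$$

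*Proof.* For $j=0$, take the whole space. Otherwise let $\tau_i$ be the midpoint of $I_i$. For $i\ge2$, put $g_i=\tau_i-\tau_{i-1}\in[G_i/2,G_i]$, and choose a dyadic $J_i\subset[\tau_{i-1},\tau_i]$ of length at least $g_i/4$.

*Step 1: bounding the other slopes.* Let $\Xi^\circ$ be the sum of $|\xi_I|\mathbf 1_I$ over $I\notin\{J_2,\dots,J_j\}$, and let $\Psi(g)=g\,\ell(g)^2$, which increases on $(0,1]$. By Markov's inequality, for each $i$ the event
$$\int_{|s-\tau_i|\le2^{-l}}\Xi^\circ(s)\,ds\le\Psi(2^{-l})\quad\text{for all }l\ge0$$
fails with probability at most $\sum_l(l+3)^{-2}\le1/2$. These events are decreasing in the independent variables $|\xi_I|$. Such events are positively correlated (Harris's inequality, see [17]), so all of them hold with probability at least $2^{-j}$. Condition on such values. The integral over any radius $g\le1$ is then at most $2\Psi(g)$.

*Step 2: steering the carrier.* Define $\lambda_j=H_j$ and $\lambda_i=\min(H_i,\lambda_{i+1}+g_{i+1})$. We require $|Y(\tau_i)-u(\tau_i)|\le\lambda_i$ for all $i$, and reveal $Y_0,\xi_{J_2},\dots,\xi_{J_j}$ in this order. The first requirement has probability at least $c\lambda_1^d$.

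Suppose that requirement $i-1$ holds, and let $z=Y(\tau_{i-1})-u(\tau_{i-1})$. Then $|z|\le\lambda_i+g_i$. So $[-\lambda_i,\lambda_i]^d$ contains a cube of side $\min(\lambda_i,g_i)$ lying within $2g_i$ of $z$. The values of $\xi_{J_i}$ that bring $Y(\tau_i)-u(\tau_i)$ into this cube have norm at most
$$4\big(2+\Lambda+2\ell(g_i)^2\big)\le\Lambda_0\ell_{J_i}^2.$$
Requirement $i$ therefore has conditional probability at least $\ell_i^{-C}\big(\lambda_i/(\lambda_i+g_i)\big)^d$. Moreover,
$$\lambda_1\prod_{i=2}^j\frac{\lambda_i}{\lambda_i+g_i}=\lambda_j\prod_{i=1}^{j-1}\frac{\lambda_i}{\lambda_{i+1}+g_{i+1}}\ \ge\ 4^{-j}\prod_{i=1}^j\theta_i.$$
In Case I, each factor of the middle expression is at least $H_i/2$. In Case II, use the left expression and $h_i/2\le\lambda_i\le h_i$. Thus the carrier event described in Steps 1 and 2 has probability at least $\prod_i\theta_i^d\ell_i^{-C}$.

*Step 3: closeness to $u$.* Let $s$ lie in a member or flank $J$, let $\tau_i$ be the nearest midpoint, and put $g=|s-\tau_i|$. Then $g\le2h_J$ and $h_i\le4h_J$. At most one $J_k$ meets the open interval between $s$ and $\tau_i$, and its length is at least $g/4$. On the carrier event,
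$$|Y(s)-u(s)|\le H_i+\Lambda g+(2+4\Lambda_0)\Psi(g)\le170\Lambda\ell_J^2H_J.$$
In particular, $v_J$ is an allowed base on $J$.

Let $\Omega_{\mathcal T}$ be the carrier event, together with the condition that no interval strictly containing a member is marked. Any marked interval $I$ meeting a flank $S$ then lies in $S$, and $\ell_I^2H_I\le C\ell_S^2H_S$. This proves the bound on $|\omega-u|$. Prescribed intervals are maximal marked intervals of $\omega^{\mathcal J}$, so their probes are played.

*Step 4: change of measure.* Given $Y$, marks and probes are independent, so overwriting some of them has the same effect as conditioning on them. On the carrier event, the required marks and probes have conditional probability at least $2^{-j}\prod_{J\in\mathcal J}c\,\ell_J^{-4-2d}$. Combining this with Step 2 gives (10). ∎

### 6.6 Size of the terms

Let $\omega\in\Omega_{\mathcal T}$. On each past flank write $Q_S=U_S^\omega+(Q_S-U_S^\omega)$, where $U_S^\omega$ is the propagator across $S$. Expanding gives
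$$Z_{\mathcal T}=\sum_{\mathcal S}Z_{\mathcal T,\mathcal S}(\omega),\tag{11}$$
where $\mathcal S$ is the set of past flanks on which the difference is selected. The left side does not depend on $\omega$.

**Lemma 6.4.** *Let $0<\eta<1$. There are numbers $\chi(\mathcal T)\ge0$ such that, on $\Omega_{\mathcal T}$,*
$$\|Z_{\mathcal T,\mathcal S}(\omega)\|\le\chi(\mathcal T)\prod_{i=1}^j\theta_i^{q-\eta}\prod_{S\in\mathcal S}C\ell_S^2H_S.$$
*For every $B$, the sum $\sum_{\mathcal T}\chi(\mathcal T)\prod_i\ell_i^B$ is bounded independently of $u$, $t$, $L$ and the models.*

*Proof.* Merge consecutive propagators $U^\omega$, leaving at most $2(j+|\mathcal S|)+2$ factors. Start from $[p_0]_1\le C$ and apply the factors in time order.

By (5), each propagator increases the index $g$ of the norm by its duration, at the cost of a constant. So does each $Q_S-U_S^\omega$, which also gains the factor $\ell_S^2H_S$, by Lemma 6.3 and $\sum w_i=1$. The member $I_i$ is reached with $g=t_i-t_{i-1}$. If it is past, (7) applies and resets the index to $h_i$. The current interval is handled by (8).

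Let $j'\in\{j-1,j\}$ be the number of past members, and put $\epsilon=\eta/(2q+2)$. We claim that the asserted bound holds with
$$\chi(\mathcal T)=\frac{C^{j+1}}{t-t_{j'}}\prod_{i\le j'}\frac{h_i}{G_i}\prod_{i\le j}h_i^\epsilon.$$
In Case I this follows from $\theta_i^\eta\le h_i^\epsilon$. In Case II, for past members use
$$\min\{h_i,\theta_i^{q+1}\}\le h_i^{2\epsilon}\theta_i^{q+1-\eta},$$
and for a current member use $h_{j-1}^\epsilon\theta_j^\eta\le h_j^\epsilon$.

Since $G_1\ge1$ and $G_i\ge t_i-t_{i-1}$,
$$\frac1{t-t_{j'}}\prod_{i\le j'}\frac{h_i}{G_i}\le\frac{h_1}{t_2-t_1}\cdots\frac{h_{j'-1}}{t_{j'}-t_{j'-1}}\cdot\frac{h_{j'}}{t-t_{j'}},$$
where the right side is $1$ if $j'=0$. Fix the lengths and sum over the positions of $I_1,I_2,\dots$ in this order. Each sum is harmonic and at most $\ell_i$. A current member has only one position. Finally, $\sum h_i\le1$ gives $\prod h_i\le j^{-j}$. The total is therefore at most
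$$C+C\sum_{j\ge1}j^{-j\epsilon/2}\Big(C\sum_{l\ge0}(l+3)^{B+1}2^{-l\epsilon/2}\Big)^j<\infty.\qquad\blacksquare$$

There are at most $j$ past flanks of each length. Hence, for any fixed $C'$ and $\epsilon'>0$,
$$\sum_{\mathcal S}\prod_{S\in\mathcal S}\ell_S^{C'}H_S^{\epsilon'}=\prod_S\big(1+\ell_S^{C'}H_S^{\epsilon'}\big)\le C^j.\tag{12}$$

### 6.7 Proof of the upper bounds

*Proof of Theorem 4.1.* Choose $\eta\in(0,1)$ with $(1-\eta)(q-\eta)/d>\gamma$.

**Step 1: small residuals for most controls.** We use the $\varepsilon$-net theorem [18] in the following form. Take $K$ independent copies of a random vector in $\mathbb R^D$, and let $\delta K\ge8$. With probability at least $1-2(2K+1)^{D+1}2^{-\delta K/2}$, every open half-space of probability greater than $\delta$ contains one of the copies.

Let $\mathsf J(\omega,s,x)$ be a jointly measurable version of $(p,\nabla p,\nabla^2p)(\omega,s)$ at $x$. Since $E$ is a second-order differential operator,
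$$R(\omega,s)(x)=\big\langle\mathsf c(s,\omega(s),x),\ \mathsf J(\omega,s,x)\big\rangle$$
for a coefficient vector $\mathsf c$. All controls that play a given probe have the same value at its reading time $s$, so they share the same $\mathsf c$.

Given $t$, call a probe *relevant* if its interval is current and has length at least $K^{-q}/2$. There are at most $K^C$ relevant probes. Call $(t,x)$ *good* if, for each of them, the half-space property holds for the vector $\mathbf 1\{\omega\text{ plays the probe}\}\,\mathsf J(\omega,s,x)$. This notion involves neither the candidate nor the test control. For any $C_1$, we can choose $\delta=C(\log K)/K$ so that each $(t,x)$ is bad with probability at most $K^{-C_1}$.

Let $\rho_t(x)$ be the largest value of $|R(u_k,s)(x)|$, where $u_k$ plays a relevant probe with reading time $s$. Set it to zero if there is no such $k$. At a good point, every relevant probe satisfies
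$$\pi\big(\omega\text{ plays the probe and }|R(\omega,s)(x)|>\rho_t(x)\big)\le2\delta.\tag{13}$$

**Step 2: bad points.** By (5), $\|R(u,t)\|_1\le C$. Sobolev embedding and Hölder's inequality give $\|R(u,t)\|_{L^2(\mathcal B)}\le C|\mathcal B|^c$ for every Borel set $\mathcal B$.

The first moment of $p(u,t)$ is uniformly bounded. Let $\zeta$ be a smooth cutoff that vanishes for $|x|\le\varrho/2$ and equals $1$ for $|x|\ge\varrho$, where $\varrho\ge1$. Then $\|\zeta p\|_{-n}\le C\|\zeta p\|_{L^1}\le C/\varrho$. Interpolation with $W^3$ gives $\|R(u,t)\|_{L^2(|x|>\varrho)}\le C\varrho^{-c}$.

By Markov's inequality, with probability at least $1-1/K$ the bad points with $|x|\le\varrho$ have measure at most $C\varrho^nK^{1-C_1}$. Take $\varrho$ to be a large power of $K$, and then take $C_1$ large. On this event, for all candidates and all $u$,
$$\int_0^1\|\mathbf 1_{\rm bad}R(u,t)\|\,dt\le CK^{-q}.\tag{14}$$
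From now on the training sample is fixed in this event.

**Step 3: cheap and expensive configurations.** Fix $u\in\mathcal H$, $t$ and a candidate. For a constant $B\ge4$ chosen in Step 4, put
$$\kappa(\mathcal T)=\prod_i\theta_i^{-d}\ell_i^B.$$
Call $\mathcal T$ *cheap* if $\kappa(\mathcal T)\le K^{1-\eta}$, and *expensive* otherwise. Lemma 6.4, (11) and (12) give
$$\sum_{\mathcal T\text{ expensive}}\|Z_{\mathcal T}\|\le CK^{-(1-\eta)(q-\eta)/d}.\tag{15}$$

Members of a cheap configuration have length at least $K^{-q}$. This is immediate in Case I. In Case II it follows from $1/h_i\le\prod_{k\le i}G_k/h_k$. So the intervals of length $2^{-L}$ play no role, and every current probe that occurs is relevant.

In both cases $\theta_i^q\le2h_i/G_i$. Summing over $I_j,I_{j-1},\dots$ in this order gives
$$\sum_{\mathcal T}\kappa(\mathcal T)^{-q}\le\sum_{j\ge0}\Big(2\sum_{\ell\ge3}\ell^{1-B}\Big)^j\le2.$$
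Hence there are at most $2K^q$ cheap configurations.

**Step 4: cheap configurations are negligible.** Fix a cheap $\mathcal T$. In (11), keep the sets $\mathcal S$ with $\prod_{S\in\mathcal S}H_S\ge K^{-2q}$, and let $D_{\mathcal T}(\omega)$ be the sum of the other terms. Lemma 6.4 and (12) with $\epsilon'=1/2$ give
$$\|D_{\mathcal T}(\omega)\|\le K^{-q}C^j\chi(\mathcal T).$$

Expand every $Q$ and $\Delta$ in the kept terms. On $\Omega_{\mathcal T}$ we obtain
$$Z_{\mathcal T}=\sum_\iota w_\iota R(\omega^{\mathcal J_\iota},s_\iota)+D_{\mathcal T}(\omega).\tag{16}$$
Here $s_\iota$ is the reading time of the current probe of $\mathcal J_\iota$. The weights and prescriptions do not depend on $\omega$. For each kept $\mathcal S$, both the number of terms and their total absolute weight are at most $C^{j+|\mathcal S|+1}$. Their prescriptions involve only members or their halves, flanks in $\mathcal S$, and the current flank if there is one.

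By (12) with $\epsilon'=\eta/(4q)$,
$$\sum_{\mathcal S\text{ kept}}\ \prod_{S\in\mathcal S}\ell_S^C\le K^{\eta/2}C^j.$$
Let $(t,x)$ be good. By (10) and (13), the probability given $\Omega_{\mathcal T}$ that some residual in (16) exceeds $\rho_t(x)$ in absolute value at $x$ is at most
$$C\delta K^{\eta/2}\prod_i\theta_i^{-d}\ell_i^{C}.$$
The exponent $C$ does not depend on $B$, so we may take $B$ larger than it. The probability is then at most $CK^{-\eta/2}\log K\le1/2$ for large $K$. The same count gives $\sum_\iota|w_\iota|\le CK$.

Averaging (16) over the remaining outcomes shows that, for almost every $x$ with $(t,x)$ good,
$$|Z_{\mathcal T}(x)|\le CK\rho_t(x)+2\,\mathbb E\big[\,|D_{\mathcal T}(\omega)(x)|\ \big|\ \Omega_{\mathcal T}\big].$$
Take $L^2$ norms, apply Minkowski's inequality, and sum over cheap configurations. With (6), (9), (14) and (15), this yields
$$\operatorname{Err}(\hat p)\le CK^{-(1-\eta)(q-\eta)/d}+CK^{q+1}\int_0^1\|\rho_t\|\,dt.\tag{17}$$

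**Step 5: the training residuals.** In Case I the reading time is $t$, so $\int\|\rho_t\|\,dt\le K\operatorname{FP}_K$. This proves (a) in Case I.

For (b), suppose that the training flows differ by at most $\varepsilon\le1$. The reading time $s$ of a relevant probe is an endpoint of an interval of length $cK^{-q}$ on which the probe is constant. Both flows are bounded in $W^3$ and Lipschitz in time in $W^1$, hence $\frac12$-Hölder in $W^2$. On that interval, $\partial_te=\hat A\hat p-Ap$ is therefore $\frac12$-Hölder in $L^2$.

A difference quotient with step $\tau=cK^{-q}\varepsilon^{2/3}$ gives
$$\|\partial_te(s)\|\le2\varepsilon/\tau+C\sqrt\tau\le CK^q\varepsilon^{1/3}.$$
Interpolation gives $\|e\|_2\le C\varepsilon^{1/3}$. By (4), $\|R(u_k,s)\|\le CK^q\varepsilon^{1/3}$. Each control plays at most one current probe, so $\|\rho_t\|\le CK^{q+1}\varepsilon^{1/3}$. Now (17) proves (b).

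In Case II, (6) bounds the difference of the training flows by $C\sqrt K\operatorname{FP}_K$. Thus (a) follows from (b). ∎

*Proof of Corollary 4.2.* Observe $N$ paths per control at the times $l/M$, $1\le l\le M$. Estimate each marginal by inverting its empirical characteristic function on frequencies of size at most $N^{1/(n+6)}$. Plancherel's identity and the $W^3$ bound give mean squared $L^2$ error at most $CN^{-6/(n+6)}$.

For $N$ polynomial in $K$, $M$ and $1/\varepsilon$, all $KM$ errors are at most $\varepsilon$ with probability at least $1-1/K$. Select any model in $\mathcal F_{\rm Lip}$ whose marginals are within $\varepsilon$ of the estimates. The true model qualifies. Flows are uniformly Lipschitz in time in $L^2$, so the training flows differ by at most $2\varepsilon+C/M$. Take $M=1/\varepsilon$ to be a large power of $K$, and apply Theorem 4.1(b). ∎

### 6.8 Proof of the lower bounds

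By the first-moment bound, there is a nonnegative $\zeta\in C_c^\infty(\mathbb R^n)$ with $\int\zeta\,p(u,t)\ge1/2$ for all models, controls and times. Consider models with $a=I_n$ and $b=\beta(t,v)\zeta(x)e_1$. Apply (6) with $\partial_1\varphi=1$ on the support of $\zeta$. If $\beta-\beta'$ has constant sign along $u$, we obtain
$$\sup_t\|p_\beta(u,t)-p_{\beta'}(u,t)\|\ge c\int_0^1|\beta-\beta'|(t,u(t))\,dt.\tag{18}$$
For a cube of side $h$, its *bump* is $c_0h^q$ times the tensor product of copies of $\psi$ rescaled to the cube. We take $c_0$ small enough that all models below lie in $\mathcal F$.

*Proof of Theorem 4.3(a).* Divide $V$ into at least $2K$ cubes of side $h\asymp K^{-1/d}$. Some open cube is avoided by all the values $u_k(t)$ on a Borel set of times $\mathcal D$ of measure at least $1/2$. Let $\beta$ be its bump multiplied by $\mathbf 1_{\mathcal D}(t)$. This model agrees with the true one along all training controls. Apply (18) to the constant control at the centre of the cube. ∎

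*Proof of Theorem 4.3(b).* Divide $[0,1]\times V$ into boxes of side $h$. Let $\beta$ be the sum of their bumps, with independent uniform signs.

On a time interval $I$, an $h$-separated subset of the range of $u$ has at most $1+\operatorname{TV}_I(u)/h$ points. Hence the graph of $u$ meets at most $C(1+\operatorname{TV}(u))/h$ boxes. Take $h\asymp K^{-1/d}$ small enough. Then, with probability at least $1/2$, at least half of the open boxes are never visited.

Fix the internal randomness of the method. Flipping the signs of all unvisited boxes leaves its controls, observations and output unchanged. This operation is therefore a measure-preserving involution.

When at least half of the boxes are unvisited, some cube $v+hV$ carries at least $1/(4h)$ unvisited boxes of the same sign. On their time intervals, with $z\in[0,1]$ the rescaled time, put
$$u=v+h\big(\min(z,1-z),\tfrac12,\dots,\tfrac12\big).$$
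Elsewhere put $u=v+h(0,\frac12,\dots,\frac12)$. This control is $1$-Lipschitz, and by (18) the two flows differ by at least $ch^q$. The common output has error at least $ch^q/2$ for one of the two models. Averaging over the signs proves the claim. ∎

*Proof of Proposition 4.4.* In each part we give two models whose training flows coincide with probability at least $1/2$. On that event, any estimator errs for one of them by at least half their distance.

(a) Compare $\beta=0$ with $\beta=c_0h^q\psi(v_1/h)$, where $(2mh)^m=1/(2K)$. A control can enter $\{v_1<h\}$ only if $\vartheta\in[0,2mh]^m$. With probability at least $1/2$, no training control does so. The constant control $(h/2)e_1$ belongs to the family, and (18) separates the models by $ch^q$.

(b) Divide $[0,1/2]\times V$ into boxes of side $h$. Say that a control *switches* in a box if, during its open time interval, it jumps from or to a value in its open cube. Each jump counts for at most two boxes. For a suitable $h\asymp K^{-1/(d+1)}$, some box $I\times(v+hV)$ has switching probability at most $1/(2K)$.

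Use the two models of Example 1 with
$$\beta(t,y)=c_0h^q\,\psi'\Big(\frac{t-t_I}h\Big)\prod_{i=1}^d\psi\Big(\frac{y_i-v_i}h\Big).$$
A control that does not switch in the box is constant on $I$ or avoids the open cube, so it has $\mu=0$. Hence the training flows coincide with probability at least $1/2$.

The autocorrelation of $\psi$ is not constant, so $\int\psi'(z)\psi(z+z_0)\,dz\ne0$ for some $z_0$. On $I$, take $u=v+h(z+z_0,\frac12,\dots,\frac12)$ with $z+z_0$ clipped to $[0,1]$, and extend it by constants. Then $u\in\mathcal H$ and $|\mu(u)|=ch^{q+1}$. Choose $\varphi$ so that $\partial_1\varphi$ is nonnegative and not identically zero where $\alpha>0$. By (3) and (6), the two flows differ by at least $ch^{q+1}$. ∎
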